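# Certified Global Design of Laser-Driven Time-Multiplexed Photonic Reservoirs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-multiplexed photonic reservoirs are designed by simulating candidates or by local search, and neither method tells how far the result is from the best chip. We solve this design problem, to any additive accuracy $\varepsilon$, for passive linear chips with laser input, heterodyne detection and a linear readout. The data modulator, its loss, the pulse energy and the shot budget are prescribed. The topology, the delays, the fixed optics and the number of modulator copies are free. The drive is a given finite hidden Markov chain and the target is a matrix-product function of it, which covers forecasting and every finite training set.

(i) *Floor*: the least finite-shot risk of all chips equals the supremum of explicit lower bounds, each checked by a semidefinite program.

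(ii) *Design*: a deterministic algorithm returns a chip and a certificate that no chip of any size is better by more than $\varepsilon$. Running time and chip size are polynomial in the task description, the photon budget and $1/\varepsilon$. A randomized version finds such a chip, with high probability, for every bounded target that can be evaluated on chosen windows.

(iii) *Limits*: if only one modulator copy is allowed, the problem is NP-hard.

Applied to a two-pass version of the modulator, the algorithm also gives a floor for squeezed-vacuum chips read through quadrature second moments. Photon-counting receivers are not covered.

## 1 Introduction

A reservoir computer feeds a time series to a fixed dynamical system and fits a linear map to the response [1]. In photonics, delay loops and time-division multiplexing (TDM) supply many modes from few components [2, 3]. The designer must still choose the delays, connections and operating angles, and these choices decide the error at a given photon budget.

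Zhang *et al.* [4] recently expressed the finite-shot risk of a given TDM circuit exactly through statistics of the task. Their aim is to replace the enumeration of circuits by a method with a guarantee, and to this end they derive a risk floor from the optical paths of a topology. That floor ignores path amplitudes and shot noise. It can discard designs but cannot identify a good one, and the selection of chips is left to future work. Two questions remain. What is the least risk that any chip can reach with a given modulator and a given number of photons? Can a chip that reaches it be found efficiently?

We answer both, to additive accuracy $\varepsilon$, for laser-driven chips with a linear readout of the output field. There are three obstacles: the output is a polynomial of high degree in the settings of the optics, the number of topologies is unbounded, and the risk averages over exponentially many windows. We overcome them by iterating the map

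$$
\text{chip}\ \xrightarrow{\ \text{fit}\ }\ \text{residual}\ \xrightarrow{\ \text{SDP}\ }\ \text{best side chip}\ \xrightarrow{\ \text{split the laser, prune}\ }\ \text{better chip}. \tag{1}
$$

Here SDP stands for semidefinite program. Our contributions are as follows.

(i) *Floor.* For a finite Markov drive and a matrix-product test function, the chip most correlated with that function, among chips of all sizes, is the solution of one SDP of polynomial size (Proposition 3). Dual solutions give lower bounds on the risk of all chips, and the supremum of these bounds is the true optimum (Theorem 1a).

(ii) *Design.* Every chip can be pruned to polynomial size with little loss, and it remains passive (Proposition 4). For matrix-product targets, iteration (1) therefore reaches a certified $\varepsilon$-optimal chip in polynomial time (Theorem 1b). On training windows a single SDP gives the exact optimum (Corollary 5).

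(iii) *Other targets and sources.* A randomized algorithm handles any bounded target that can be evaluated on chosen windows (Theorem 6). Squeezed-vacuum chips with quadrature second-moment receivers are dominated by laser chips with a two-pass modulator, at an energy overhead that depends only on the squeezing (Proposition 7).

(iv) *Limits.* With a single modulator copy, design to inverse-polynomial accuracy is NP-hard (Proposition 8).

Throughout, risk is the population risk under the given law of the drive. "Polynomial" includes polynomial dependence on the photon budget and on $1/\varepsilon$. The exponents are large, and we report no numerical experiments.

**Related work.** Reservoir parameters have been optimized through approximate capacity formulas [5] and, recently, by natural-gradient steps [6]. These methods work within a fixed device family and give no global certificate.

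Our tools have precedents. Turning Gram-matrix constraints into isometries is standard in interpolation theory [7] and underlies the SDPs for quantum interactive proofs [8] and quantum query algorithms [9]. The program of [9] has a row for every input, and Corollary 5 is its analogue for reservoirs, with the convex objective of kernel learning [10]. Our dual variable is a storage function in the sense of Willems [11]. Growing a model by Frank–Wolfe steps follows convex neural networks [12, 13], where the step itself is NP-hard in general. Pruning is a principal-component truncation as in [14]. Theorem 6 adapts the sampling estimator of Kushilevitz and Mansour [15] and the sweep used in agnostic learning of matrix product states [16]; see also [17]. Those works approximate a function or a state and impose no passivity or noise constraint.

What is added here is that the Frank–Wolfe step over all passive chips is an SDP whose size depends on the memory of the task and not on the number of windows, and that pruning keeps these programs small. To our knowledge no polynomial-time global design guarantee was known for photonic reservoirs.

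Proofs not given in the text are in Appendix A.

## 2 Setting

### 2.1 Drive and target

A window consists of ticks $t=0,\dots,L$, and $T=L+1$. The drive is a Markov chain $X_0=1,X_1,\dots,X_L$ on $\{1,\dots,s\}$, with transition matrix $P_t$ from $X_t$ to $X_{t+1}$. The optics may see only part of the state, so hidden Markov drives are included.

A function $g$ of the window with values in $\mathbb R^q$ is a *matrix-product function of dimension $d$* if

$$
g=D\xi_L,\qquad \xi_t=A_t(X_t)\,\xi_{t-1}\in\mathbb R^d, \tag{2}
$$

for fixed $\xi_0$, $D$ and matrices $A_t(a)$. Three examples of targets $y$ have this form.

- For forecasting at any horizon, $y$ is the conditional mean of the future value, a function of $X_L$. The unpredictable part adds a constant to every risk.
- The all-pairs target $\sum_{i<j}u_iu_j$ of [4] has $d=3$.
- For $s$ training windows, the chain picks one window at the first tick and stays there. Any labels are then a function of $X_L$.

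We write $\langle g,g'\rangle=\mathbb E\,g\cdot g'$ and $\|g\|^2=\langle g,g\rangle$, and $\mathcal H$ for the space of centered functions.

### 2.2 Chips

A *modulator* is a family of contractions $m_t(a)\in\mathbb C^{p\times p}$. It lists the data-driven gates that the platform provides, together with their losses. For example, $\sqrt\eta\,\operatorname{diag}(e^{i\varphi(a)},1)$ is a phase modulator beside an idle line, both with transmission $\eta$ per tick.

A *chip* $\mathcal C$ of *width* $k$ has $k$ copies of the modulator. They are connected by drive-independent contractions $U_t:\mathbb C^{pk}\oplus\mathbb C\to\mathbb C^{pk}\oplus\mathbb C^h$, with $h$ arbitrary. Starting from $x_0=0$, the fields obey

$$
\begin{pmatrix}v_{t+1}\\ o_t\end{pmatrix}=U_t\begin{pmatrix}x_t\\ \sigma_t\end{pmatrix},\qquad
x_{t+1}=\bigl(m_{t+1}(X_{t+1})\otimes I_k\bigr)v_{t+1}. \tag{3}
$$

Here $v_t$ enters the modulators, $x_t$ leaves them, $o_t$ is the output, and $\sigma_t\in[0,1]$ is the prescribed amplitude of the laser pulse. We require that $U_t$ depend only on $t\bmod B$. The period $B=1$ gives time-invariant hardware and $B=T$ gives fully programmable hardware.

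A loop of any delay is a shift register running through idle lines. Assign one tick to each of the $B$ data-driven gates in a time step and include a lossless idle line in $m$. The class (3) then contains the gate-encoded multi-rail circuits of [4], with laser pulses as sources, for all delays, gate orders, operating angles and numbers of rails.

Passivity gives, for every window,

$$
\|v_{t+1}\|^2+\sum_{j\le t}\|o_j\|^2\le\sum_{j\le t}\sigma_j^2\le t+1. \tag{4}
$$

### 2.3 Receiver and finite-shot risk

The outputs at a prescribed set $\mathcal A$ of ticks are retained and form the vector $z=(o_t)_{t\in\mathcal A}$. Physical amplitudes are $\sqrt E$ times those in (3). Heterodyne detection averaged over $S$ shots therefore returns $z$ with independent noise of variance $1/\nu$ in each real coordinate, where $\nu=2ES$. The risk of the best linear readout is

$$
R(\mathcal C)=\min_{c,W}\ \bigl\|y-c-\operatorname{Re}W^\dagger z\bigr\|^2+\frac{\|W\|_F^2}{\nu},
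\qquad R_*=\inf_{\mathcal C}R(\mathcal C). \tag{5}
$$

Up to a factor $q$, this is the ridge risk of [4] at zero penalty, which is its smallest value. The infimum runs over all widths and all $U_t$. We put $N=\max\{1,\nu T\}$.

**Conditions.**

- (C1) The chain is given explicitly, with rational entries.
- (C2) The target is given in the form (2) with rational entries, $\mathbb Ey=0$ and $\|y\|\le1$.
- (C3) The data $m,B,\sigma,\mathcal A,\nu$ are given, rational and common to all chips.

## 3 The design theorem

For a test function $g$ define the response of a chip, the best response, and a floor:

$$
J_{\mathcal C}(g)=\bigl\|\mathbb E[zg^\top]\bigr\|_F^2,\qquad
\Lambda(g)=\sup_{\mathcal C}J_{\mathcal C}(g),\qquad
R_{\rm fl}(g)=2\langle g,y\rangle-\|g\|^2-\nu\Lambda(g).
$$

**Theorem 1 (Global design).** *Assume (C1)–(C3).*

*(a) $R_*=\sup_gR_{\rm fl}(g)$, where $g$ ranges over centered matrix-product functions. Each $\Lambda(g)$ is the value of the SDP (9).*

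*(b) For $0<\varepsilon\le1$, a deterministic algorithm returns a chip $\mathcal C$ of width at most $\lceil36\,sp\nu T^4/\varepsilon^2\rceil$, its readout, and a dual certificate that*

$$
R(\mathcal C)-\varepsilon\le R_*\le R(\mathcal C).
$$

*Its running time is polynomial in $L,s,p,d,q,\nu,1/\varepsilon$ and the bit length of the input.*

Sections 3.1–3.3 treat the three arrows of (1), and Section 3.4 combines them.

### 3.1 Risk: splitting the laser mixes chips

**Proposition 2 (Risk and mixing).** *Each chip defines an operator $K$ on $\mathcal H$ by $\langle g,Kg\rangle=\nu J_{\mathcal C}(g)$. It satisfies $0\preceq K\preceq NI$ and*

$$
R(\mathcal C)=\langle y,(I+K)^{-1}y\rangle=\max_{g\in\mathcal H}\bigl[2\langle g,y\rangle-\|g\|^2-\nu J_{\mathcal C}(g)\bigr]. \tag{6}
$$

*The maximizer is the residual $g=(I+K)^{-1}y$ of the best readout. For two chips and $\gamma\in[0,1]$ there is a chip with operator $(1-\gamma)K+\gamma K'$ whose width is the sum of their widths.*

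*Proof.* The real-linear map $\Phi W=\operatorname{Re}W^\dagger(z-\mathbb Ez)$ has adjoint $\Phi^*g=\mathbb E[zg^\top]$ on $\mathcal H$, so $K=\nu\Phi\Phi^*$. Equation (6) is the usual solution of the ridge problem $\min_W\|y-\Phi W\|^2+\|W\|_F^2/\nu$. Cauchy–Schwarz and (4) give $J_{\mathcal C}(g)\le T\|g\|^2$. To mix two chips, run them side by side and split every pulse between them with amplitudes $\sqrt{1-\gamma}$ and $\sqrt\gamma$. ∎

In particular, $R_*\ge R_{\rm fl}(g)$ for every $g\in\mathcal H$.

### 3.2 Response: the best chip for a test function is a semidefinite program

Fix $g$ of the form (2). We show that a chip affects $J_{\mathcal C}(g)$ only through the correlations of its fields with the row vectors $\phi_t=(e_{X_t}\otimes\xi_t)^\top\in\mathbb R^{1\times sd}$. By the Markov property,

$$
\mathbb E\bigl[\phi_{t+1}\mathbf 1_{X_{t+1}=a}\mid X_1,\dots,X_t\bigr]=\phi_tF_{t,a},\qquad
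\mathbb E[g^\top\mid X_1,\dots,X_t]=\phi_tD_t,
$$

where $F_{t,a}=\bigl(P_t(\cdot,a)e_a^\top\bigr)\otimes A_{t+1}(a)^\top$, $D_L=\mathbf 1\otimes D^\top$ and $D_t=\sum_aF_{t,a}D_{t+1}$.

For a chip put

$$
Y_t=\mathbb E[v_{t+1}\phi_t],\quad Z_t=\mathbb E[x_t\phi_t],\quad O_t=\mathbb E[o_t\phi_t],\quad \mu_t=\sigma_t\mathbb E\phi_t .
$$

The fields $v_{t+1},x_t,o_t$ depend only on $X_1,\dots,X_t$. Hence (3) gives the closed recursion

$$
\begin{pmatrix}Y_t\\O_t\end{pmatrix}=U_t\begin{pmatrix}Z_t\\ \mu_t\end{pmatrix},\qquad
Z_0=0,\qquad Z_{t+1}=\sum_a\bigl(m_{t+1}(a)\otimes I_k\bigr)Y_tF_{t,a}, \tag{7}
$$

and $J_{\mathcal C}(g)=\sum_{t\in\mathcal A}\|O_tD_t\|_F^2$.

Concatenate over $t$ to obtain $Y,Z,O,\mu$, each with $n=Tsd$ columns. Split $Y$ and $Z$ into $p$ blocks $Y^j$ and $Z^j$ of $k$ rows, and put $\hat Y=[Y^1\cdots Y^p]$. The last two equations of (7) become

$$
Z^i=\hat YG_i,\qquad i=1,\dots,p. \tag{8}
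$$

Here $G_i$ stacks $G_{i1},\dots,G_{ip}$ vertically. The $n\times n$ matrix $G_{ij}$ has $(t,t+1)$ block $\sum_a[m_{t+1}(a)]_{ij}F_{t,a}$ and is zero elsewhere.

Let $[\,\cdot\,]_B$ set to zero the blocks $(t,t')$ with $t\not\equiv t'\pmod B$. For $Q\in\mathbb C^{pn\times pn}$, with $\operatorname{tr}_pQ$ the sum of its $p$ diagonal blocks, define

$$
\Theta(Q)=\Bigl[\mu^\dagger\mu+\sum_iG_i^\dagger QG_i-\operatorname{tr}_pQ\Bigr]_B,\qquad
\Delta=\bigoplus_t\mathbf 1_{t\in\mathcal A}\,D_tD_t^\top .
$$

None of these data depends on the width.

**Proposition 3 (Best response).**

$$
\Lambda(g)=\max\bigl\{\operatorname{tr}\Delta\Theta(Q):\ Q\succeq0,\ \Theta(Q)\succeq0\bigr\}, \tag{9}
$$

$$
\Lambda(g)=\inf\Bigl\{\mu H\mu^\dagger:\ H=[H]_B\succeq\Delta,\ \ I_p\otimes H\succeq\sum_iG_iHG_i^\dagger\Bigr\}. \tag{10}
$$

*A chip of width at most $pn$ attains $\Lambda(g)$. For any $\delta>0$, a chip of such width and a feasible $H$ with $\mu H\mu^\dagger-J_{\mathcal C}(g)\le\delta$ can be computed in time polynomial in the input length and $\log(1/\delta)$.*

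*Proof.* Given a chip, put $Q=\hat Y^\dagger\hat Y$. Then $Y^\dagger Y=\operatorname{tr}_pQ$, and $Z^\dagger Z=\sum_iG_i^\dagger QG_i$ by (8). On the columns of one residue class modulo $B$, a single contraction maps $(Z;\mu)$ to $(Y;O)$. Therefore

$$
0\preceq[O^\dagger O]_B\preceq\Theta(Q). \tag{11}
$$

So $Q$ is feasible, and $J_{\mathcal C}(g)=\operatorname{tr}\Delta[O^\dagger O]_B\le\operatorname{tr}\Delta\Theta(Q)$.

Conversely, let $Q$ be feasible. Factor $Q=\hat Y^\dagger\hat Y$ with $k=pn$ rows, define $Z$ by (8), and put $O=\Theta(Q)^{1/2}$. In each residue class the columns of $(Z;\mu)$ and of $(Y;O)$ have the same Gram matrix, so a partial isometry maps the former to the latter. Take these partial isometries as the $U_t$. The matrices just defined satisfy (7), and (7) has a unique solution by induction on $t$. They are thus the correlation matrices of this chip, which attains equality on the right of (11).

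For feasible $Q$ and $H$,

$$
\operatorname{tr}\Delta\Theta(Q)\le\operatorname{tr}H\Theta(Q)=\mu H\mu^\dagger-\operatorname{tr}Q\Bigl(I_p\otimes H-\sum_iG_iHG_i^\dagger\Bigr)\le\mu H\mu^\dagger . \tag{12}
$$

Program (10) is the dual of (9). Since $G_{ij}$ has only $(t,t+1)$ blocks, the matrix $H_0=\bigoplus_tc_tI$ satisfies both dual constraints with slack at least $I$ whenever $c_t\ge\|\Delta\|+1$ and $c_t\ge c_{t+1}\sum_i\|G_i\|^2+1$. Slater's condition then gives equality of the two values. Equation (12) with $H_0$ bounds $\operatorname{tr}Q$, so the primal feasible set is compact. Finite precision is treated in Appendix A.1. ∎

A pair $(g,H)$, with $g$ centered and $H$ feasible in (10), is a *certificate*. It proves that every chip has risk at least $2\langle g,y\rangle-\|g\|^2-\nu\mu H\mu^\dagger$.

### 3.3 Width: pruning preserves passivity

The residual of a chip has dimension proportional to its width. Without a further step, (1) would multiply the width in every round.

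**Proposition 4 (Pruning).** *Given any chip $\mathcal C$ and $0<\zeta\le1$, one can compute in polynomial time a chip of width at most $k=\lceil9sp\nu T^4/\zeta^2\rceil$, with $h\le pk+1$ outputs per tick, whose risk is at most $R(\mathcal C)+\zeta$.*

*Key step.* Project the $k$-index of the field onto its leading principal directions. The projector commutes with the modulator, so the result is again a chip. The discarded field depends on the past, and its weight in the prediction depends on the future. These are independent given the present state of the drive. The error is therefore controlled by the largest discarded eigenvalue and not by the total discarded energy. Details are in Appendix A.2.

### 3.4 The algorithm

*Proof of Theorem 1.* Put $e=\varepsilon/3$ and $\gamma=e/(4N^2)$. Start from the chip $U_t=0$ and repeat the following steps.

1. Compute the best readout of the current chip $\mathcal C$ and its residual $g$.
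2. By Proposition 3, compute $\mathcal C'$ and $H$ with $\mu H\mu^\dagger-J_{\mathcal C'}(g)\le e/(2\nu)$.
3. If $\nu\bigl(\mu H\mu^\dagger-J_{\mathcal C}(g)\bigr)\le e$, stop.
4. Otherwise mix $\mathcal C$ and $\mathcal C'$ with weights $1-\gamma$ and $\gamma$, and prune with $\zeta=e^2/(32N^2)$.

*Progress.* If the algorithm does not stop, then $\langle g,(K'-K)g\rangle\ge e/2$. Let $K_\gamma=K+\gamma(K'-K)$. The resolvent identity, applied twice, gives

$$
\langle y,(I+K_\gamma)^{-1}y\rangle=R(\mathcal C)-\gamma\langle g,(K'-K)g\rangle+\gamma^2\bigl\|(I+K_\gamma)^{-1/2}(K'-K)g\bigr\|^2 .
$$

Since $\|K'-K\|\le N$ and $\|g\|\le1$, mixing lowers the risk by at least $\gamma e/2-\gamma^2N^2=e^2/(16N^2)$. Pruning gives back at most half of this. The risk lies in $[0,1]$, so the algorithm stops after $O(N^2/\varepsilon^2)$ rounds.

*Cost of a round.* At the start of every round the width is at most $k_1=\lceil9sp\nu T^4/\zeta^2\rceil$. The coordinates of $z$ are matrix-product functions, and products of such functions are again of this form. Their expectations are computed by multiplying transfer matrices, so step 1 takes polynomial time. The residual has the form (2) with dimension at most $d+2pk_1+q+1$. Its state consists of the state of $y$, the real and imaginary parts of $x_t$, the running sum of the readout, and a constant. Hence the SDP in step 2 has polynomial size.

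*Output.* By (6), the quantity tested in step 3 is $R(\mathcal C)$ minus the floor certified by $(g,H)$. At termination it is at most $\varepsilon/3$. A last pruning with $\zeta=\varepsilon/2$ gives the stated width, and leaves $\varepsilon/6$ for rounding errors (Appendix A.1). This proves (b). Letting $\varepsilon\to0$ and using $R_*\ge R_{\rm fl}(g)$ proves (a). ∎

For the training-window risk studied in [4], no iteration is needed.

**Corollary 5 (Training windows).** *Let the drive be uniform on $s$ windows, with centered labels $\mathbf y\in\mathbb R^{s\times q}$. Form $\Theta$ with $d=1$ and $\xi_t\equiv1$. Put $\Sigma(Q)=\sum_{t\in\mathcal A,\,t\ge1}\operatorname{Re}\Theta(Q)_{tt}$ and $C=I-\mathbf 1\mathbf 1^\top/s$. Then*

$$
R_*=\min_{Q\succeq0,\ \Theta(Q)\succeq0}\ \frac1s\operatorname{tr}\mathbf y^\top\bigl(I+\nu s\,C\Sigma(Q)C\bigr)^{-1}\mathbf y .
$$

*This is an SDP by a Schur complement, and a chip of width at most $psT$ attains it.*

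*Proof.* Here $\phi_t$ indicates the window for $t\ge1$, and $o_0$ is constant. So $K=\nu s\,C\bigl(\sum_{t\in\mathcal A,\,t\ge1}\operatorname{Re}O_t^\dagger O_t\bigr)C$. The risk (6) decreases with $K$, and equality in (11) is attained for every feasible $Q$. ∎

## 4 Other targets and sources

### 4.1 Targets: no structure is needed

The matrix-product assumption can be dropped when the target can be evaluated, for instance by a simulator.

**Theorem 6 (Black-box targets).** *Assume (C1) and (C3). Let $y$ be any function of the window with values in the unit ball of $\mathbb R^q$, which the algorithm may evaluate on windows of its choice. For $0<\varepsilon,\delta\le1$, a randomized algorithm returns, with probability at least $1-\delta$, a chip of width $O(1+sp\nu T^4/\varepsilon^2)$ and a readout whose population risk is at most $R_*+\varepsilon$. The time and the number of evaluations are polynomial in $L,s,p,q,\nu,1/\varepsilon,\log(1/\delta)$ and the input length.*

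*Key step.* By (4), a prediction is at every tick an inner product of a bounded function of the past with a bounded function of the future. It therefore barely correlates with the small singular directions of $y$ across that tick. Removing these directions leaves a matrix-product target, to which Theorem 1 applies. See Appendix A.3.

### 4.2 Sources: squeezed vacuum and second moments

In a *squeezed chip*, the pulse port is replaced by finitely many ports. At tick $t$ they receive fresh single-mode or two-mode squeezed vacua, with squeezing at most $r$ and total mean photon number at most $\bar n\sigma_t^2$. The sources and $\sigma_t$ depend only on $t\bmod B$. The features are second moments of the retained quadratures. They are estimated from $S$ shots, by heterodyne detection or by homodyne detection with fixed settings. This class contains the gate-encoded circuits of [4] with these receivers, including the reference arm.

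Let $m_{\mathbb R}$ be the real $2p\times2p$ form of $m$, which is unitarily equivalent to $m\oplus\bar m$. Define the *two-pass modulator* $\hat m=(m_{\mathbb R}\otimes m_{\mathbb R})\oplus m_{\mathbb R}$.

**Proposition 7 (Floor for squeezed chips).** *Let $\hat R_*$ be the optimum (5) for the modulator $\hat m$, with the same $B,\sigma,\mathcal A,S$ and with pulse energy*

$$
E=\frac{2\bar n\cosh2r}{(1+e^{-2r})^2}\ \ \text{(heterodyne)},\qquad
E=2\bar n\,e^{4r}\cosh2r\ \ \text{(homodyne)} .
$$

*Every squeezed chip with modulator $m$, of any width and with any linear readout of its features, has risk at least $\hat R_*$.*

Theorem 1 applied to $\hat m$ thus certifies a floor for all squeezed chips. It also returns a two-pass laser chip that none of them beats by more than $\varepsilon$. At the squeezing $r=0.5$ used in [4], the heterodyne comparison has $E\approx1.65\,\bar n$. We do not claim that a squeezed chip attains this floor. The proof, in Appendix A.4, turns the path pairs of [4] into single paths of a larger chip.

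## 5 Width-imposed limits

Convexity in Theorem 1 comes from the freedom to add modulator copies. That freedom cannot be removed in general.

**Proposition 8 (Fixed width is hard).** *Under (C1)–(C3), it is NP-hard to approximate the least risk among chips of width one to inverse-polynomial additive accuracy. This holds already for $L=3$, $B=1$, a scalar target, $\nu\le1$ and an explicit list of training windows, with $p$ part of the input.*

*Key step.* At width one, the best response to a suitable task is the Motzkin–Straus program for the clique number. See Appendix A.5.

## 6 Discussion and outlook

For laser-driven chips with a linear field readout, the upper and lower bounds on the risk that [4] hoped to bracket can be made to meet. The lower bound includes shot noise, modulator loss and path amplitudes, and it holds for all topologies at once. It also grades any chip found by other means. Solving (9) for that chip's residual either certifies that the chip is nearly optimal or produces a side circuit that improves it. With a vector target, the same algorithm designs one chip for a family of tasks on a common drive.

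**Hardware.** A chip of width $k$ does not need $k$ physical modulators. One modulator serves as $k$ copies if each drive value is held for $k$ time bins, and nested loops can implement the fixed interferometer [20]. Our model counts the loss written into $m$, but not loss that grows with $k$ in such a layout. Extra loss leaves the floor valid, although the returned chip may then fail to attain it.

**Open questions.** Threshold clicks and photon-number receivers are nonlinear in the field and have signal-dependent noise, and our algorithm does not cover them. The bounds on width and running time are probably far from optimal.

Theorem 1 needs a model of the task, and Theorem 6 needs chosen windows. Replacing these by random labelled windows meets a known barrier. With $m=\operatorname{diag}(1,u)$, a programmable chip of width one outputs any parity of independent signs $u_t$, so such an algorithm would learn parities with noise. It remains to find natural classes of time series for which a fixed data set suffices.

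## Appendix A: Proofs

### A.1 Finite precision

We use the following form of the ellipsoid method [18]. Suppose a rational SDP has a feasible set that contains a given ball and lies in another given ball. Then a feasible $\tau$-optimal point can be computed in time polynomial in the bit length of these data and in $\log(1/\tau)$.

In (9), replace $\mu^\dagger\mu$ by $\mu^\dagger\mu+\tau I$. The dual constraints are unchanged, and the dual objective gains $\tau\operatorname{tr}H$. Now $Q=\tau I/(2p)$ is strictly feasible for the primal, and $H_0$ is strictly feasible for the dual and has polynomial bit length. Equation (12) with $H_0$ bounds $\operatorname{tr}Q$ on the primal feasible set. Comparison with the objective value of $H_0$ bounds $\operatorname{tr}H$ at all near-optimal dual points. Both bounds are at most $2^{\rm poly}/\tau$. We can therefore compute feasible $Q$ and $H$ whose perturbed objective values differ by at most $2\tau$.

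Define $Y,Z,O$ from $Q$ as before, using the perturbed $\Theta$. In each residue class, $(Y;O)$ has the Gram matrix of $(Z;\mu;\sqrt\tau I)$. The latter has smallest singular value at least $\sqrt\tau$, so the partial isometries between them can be computed to any polynomial number of bits. Delete their columns acting on $\sqrt\tau I$. What remains are contractions, which define a chip $\mathcal C$.

The matrices $Y,Z,O$ satisfy (7) for this chip, up to an inserted error of norm at most $\sqrt\tau$ per tick. They thus differ from its correlation matrices by at most $2^{\rm poly}\sqrt\tau$. Hence $\mu H\mu^\dagger-J_{\mathcal C}(g)\le2^{\rm poly}\sqrt\tau$, which is at most $\delta$ for a $\tau$ of polynomial bit length.

Finally, (3) is a product of contractions. So $z$, $K$, the risk and the residual are Lipschitz in the $U_t$, with polynomial constants. In every round we round the $U_t$ and the readout to a fixed polynomial number of bits, shrink the $U_t$ slightly so that they remain contractions, and center $g$ exactly. These errors are exponentially small and do not affect the bound on the number of rounds. The certificate holds exactly for the rounded $g$.

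### A.2 Pruning

Let $\mathcal C$ have width $k_0>k$; otherwise only the last paragraph is needed. Put

$$
\Gamma=\sum_{t=1}^L\operatorname{tr}_p\mathbb E[v_tv_t^\dagger]\in\mathbb C^{k_0\times k_0}.
$$

This matrix is computed by transfer matrices, and $\operatorname{tr}\Gamma\le T^2/2$ by (4). Let $\Pi$ project onto $k$ leading eigenvectors and put $\Pi^\perp=I-\Pi$. Then $\|\Pi^\perp\Gamma\Pi^\perp\|\le T^2/k$, with a factor of two to spare for numerical error.

Apply $I_p\otimes\Pi$ to every $v_t$. It commutes with $m_t(a)\otimes I$, so the fields stay in $\mathbb C^p\otimes\operatorname{ran}\Pi$. This defines a chip of width $k$ and period $B$. Keep the optimal readout $(c,W)$ of $\mathcal C$, which has $\|W\|_F^2\le\nu$ by (5).

Let hybrid $t$ apply the projector to $v_t,\dots,v_L$ only. Hybrid $1$ is the pruned chip and hybrid $L+1$ is $\mathcal C$. The retained outputs of hybrids $t+1$ and $t$ differ by $\mathcal T_tw_t$, where $w_t=(I_p\otimes\Pi^\perp)v_t$ and $v_t$ is the field of the original chip. The map $\mathcal T_t$ is a contraction depending only on $X_t,\dots,X_L$. The predictions thus differ by $\operatorname{Re}\lambda_t^\dagger w_t$, where $\lambda_t=\mathcal T_t^\dagger W$ and $\|\lambda_t\|_F^2\le\nu$.

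The vector $w_t$ depends only on $X_1,\dots,X_{t-1}$, so it is independent of $\lambda_t$ given $X_{t-1}$. Therefore

$$
\mathbb E\|\lambda_t^\dagger w_t\|^2
\le\nu\sum_a\bigl\|\mathbb E[w_tw_t^\dagger\mathbf 1_{X_{t-1}=a}]\bigr\|
\le\nu s\,\bigl\|\mathbb E[w_tw_t^\dagger]\bigr\|
\le\nu sp\,\|\Pi^\perp\Gamma\Pi^\perp\| .
$$

The last step uses $\|\Omega\|\le p\|\operatorname{tr}_p\Omega\|$ for $\Omega\succeq0$. This holds because $\Omega\preceq p\bigoplus_j\Omega_{jj}$ and each $\Omega_{jj}\preceq\operatorname{tr}_p\Omega$.

Summing over the hybrids, the prediction changes in norm by at most $\theta=T^2\sqrt{sp\nu/k}\le\zeta/3$. The noise term in (5) is unchanged. Since $R(\mathcal C)\le1$, the risk rises by at most $2\theta+\theta^2\le\zeta$.

Finally, replace the output block $M$ of each $U_t$ by $(M^\dagger M)^{1/2}$. This keeps $U_t$ a contraction and leaves $K$ unchanged, and it has $pk+1$ rows. ∎

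### A.3 Black-box targets

Put $\theta=\varepsilon/(50T\sqrt{sN})$, and ignore states of probability zero.

*Decomposition at a tick.* By the Markov property, the space of real functions of the window splits at tick $t$ as $\bigoplus_a\mathcal P_{t,a}\otimes\mathcal F_{t,a}$. Here $\mathcal P_{t,a}$ consists of the functions of $X_1,\dots,X_t$ supported on $X_t=a$. The space $\mathcal F_{t,a}$ consists of the functions of $X_{t+1},\dots,X_L$, with the norm given by the law conditioned on $X_t=a$. The $a$-component of $y$ is an operator $\mathcal Y_{t,a}:\mathcal P_{t,a}\to\mathcal F_{t,a}^{\,q}$. Put $\rho_{t,a}=\mathcal Y_{t,a}^*\mathcal Y_{t,a}$, so that $\sum_a\operatorname{tr}\rho_{t,a}=\|y\|^2\le1$.

For unit vectors $\varphi,\varphi'\in\mathcal P_{t,a}$,

$$
\langle\varphi,\rho_{t,a}\varphi'\rangle=\Pr(X_t=a)^2\ \mathbb E\bigl[\varphi(\pi)\varphi'(\pi')\;y(\pi,\omega)\cdot y(\pi',\omega)\bigr].
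$$

The pasts $\pi,\pi'$ and the future $\omega$ are drawn independently given $X_t=a$, which is efficient for an explicit chain. This estimator has second moment at most one. A median of means therefore estimates each such entry with polynomially many evaluations.

*Sweep.* Let $V_0$ be the constants. Given $V_{t-1}$, put $V^+_{t,a}=\{\varphi\mathbf 1_{X_t=a}:\varphi\in V_{t-1}\}$. Estimate the compression of $\rho_{t,a}$ to $V_{t,a}^+$ within $\theta^2/4$ in operator norm. Let $V_{t,a}$ be spanned by the estimated eigenvectors with eigenvalue at least $\theta^2/2$, and put $V_t=\bigoplus_aV_{t,a}$.

If all estimates succeed, the form $\rho_{t,a}$ is at least $\theta^2/4$ on $V_{t,a}$, so $\dim V_t\le4/\theta^2$. On $V^+_{t,a}\ominus V_{t,a}$ the operator $\mathcal Y_{t,a}$ has norm at most $\theta$. Each basis function of $V_t$ is an indicator $\mathbf 1_{X_t=a}$ times a combination of basis functions of $V_{t-1}$. The bases are thus explicit matrix-product functions, whose inner products are known.

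Let $\Pi_t$ project onto $\bigoplus_aV_{t,a}\otimes\mathcal F_{t,a}$, componentwise for vector functions. Then $\Pi_0=I$, and $\Pi_{t-1}-\Pi_t$ projects onto $\bigoplus_a(V^+_{t,a}\ominus V_{t,a})\otimes\mathcal F_{t,a}$. Estimate by sampling the coefficients of $\Pi_Ly$ in an orthonormal basis of $V_L$. This gives a matrix-product function $\tilde y$ with $\|\tilde y-\Pi_Ly\|\le\theta$. A union bound makes all estimates succeed with probability at least $1-\delta$.

*Chips cannot distinguish $y$ from $\tilde y$.* Fix any chip, a readout $f=c+\operatorname{Re}W^\dagger z$ and a tick $t$. The vector $(o_0,\dots,o_t,v_{t+1},\sigma_{t+1},\dots,\sigma_L)$ depends only on the past and has squared norm at most $T$, by (4). The rest of the chip maps it to $z$ by a contraction that depends only on the future. In real coordinates, therefore, $f-c=\sum_l\alpha_l\beta_l$. Here the $\alpha_l$ are functions of the past with $\sum_l\alpha_l^2\le T$, and the $\beta_l$ are $\mathbb R^q$-valued functions of the future with $\sum_l|\beta_l|^2\le\|W\|_F^2$. By Cauchy–Schwarz,

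$$
\bigl|\langle f-c,(\Pi_{t-1}-\Pi_t)y\rangle\bigr|
\le\theta\sum_{a,l}\|\alpha_l\mathbf 1_{X_t=a}\|\,\|\beta_l\|_{\mathcal F_{t,a}^q}
\le\theta\sqrt{sT}\,\|W\|_F .
$$

The constant $c$ contributes at most $\theta\sqrt s\,|c|$ in the same way.

A readout that is optimal for $y$ or for $\tilde y$ has $\|W\|_F\le2\sqrt\nu$ and $|c|\le2+2\sqrt{\nu T}$, because $\|\tilde y\|\le2$. Hence $\|f\|\le\sqrt T\|W\|_F+|c|\le6\sqrt N$. Summing over $t$ and adding the error of the coefficients gives, for such readouts,

$$
|\langle f,y-\tilde y\rangle|\le6\theta T\sqrt{sN}\le\varepsilon/8 .
$$

The objectives in (5) for $y$ and for $\tilde y$ differ by $\|y\|^2-\|\tilde y\|^2-2\langle f,y-\tilde y\rangle$. On these readouts the difference is thus a constant, up to $\varepsilon/4$.

Run Theorem 1 on $(\tilde y-\mathbb E\tilde y)/2$ with accuracy $\varepsilon/8$, and rescale the readout. The result is $\varepsilon/2$-optimal for $\tilde y$. Comparing it with any chip and that chip's optimal readout for $y$ costs twice $\varepsilon/4$, so it is $\varepsilon$-optimal for $y$. ∎

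### A.4 Squeezed chips

Normalize the vacuum covariance to $I$. A squeezed mode with parameter $r'$ has $\|V-I\|_F^2=8\sinh^2r'\cosh2r'$, and a two-mode squeezed vacuum is a passive transform of two such modes. The source covariance $V_t$ at tick $t$ therefore satisfies $\|V_t-I\|_F\le\chi\sigma_t$, where $\chi^2=8\bar n\cosh2r$.

A passive network with real transfer matrix $\mathcal T$ maps $V-I$ to $\mathcal T(V-I)\mathcal T^\top$. In particular, the retained covariance obeys $V_{\rm out}\succeq e^{-2r}I$.

*A laser chip that outputs $V_{\rm out}-I$.* Add to the squeezed chip a shift register of $T$ output slots. Let $\tilde U_t$ apply the real form of $U_t$, write the output into the first slot, and shift the other slots by one. This is a contraction of period $B$.

Let $\Xi$ be the covariance minus the identity on the stored modes and the register. One tick maps $\Xi$ to $\tilde U_t\bigl(\Xi\oplus(V_t-I)\bigr)\tilde U_t^\top$. It then conjugates the result by $(m_{\mathbb R}\otimes I_k)\oplus I$.

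Define a laser chip whose field consists of the entries of $\Xi/\chi$ with at least one stored index. It feeds its pulse into the source block along the matrix $(V_t-I)/(\chi\sigma_t)$, or along zero if $\sigma_t=0$. This matrix has Frobenius norm at most one. The chip then conjugates by $\tilde U_t$ and emits the register–register block as its output. These steps form a contraction in the Frobenius norm, with period $B$.

Emitted entries never feed the other blocks, because $\tilde U_t$ maps the register into itself. Each entry of $(V_{\rm out}-I)/\chi$ between ticks $t,t'\in\mathcal A$ is therefore emitted exactly once, at tick $\max(t,t')\in\mathcal A$. The stored–stored block is modulated by copies of $m_{\mathbb R}\otimes m_{\mathbb R}$, and the two mixed blocks by copies of $m_{\mathbb R}$. After padding with unused copies, this is a chip for $\hat m$.

*Noise.* Consider one component of the readout of the squeezed chip. Its mean is a constant plus $\operatorname{tr}\mathcal W(V_{\rm out}-I)$, for a real symmetric $\mathcal W$. The laser chip reproduces this mean with weights $\chi\mathcal W$, at noise cost $\chi^2\|\mathcal W\|_F^2/(2ES)$.

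For heterodyne detection the outcome is Gaussian with covariance $V'=V_{\rm out}+I$. The noise of the squeezed chip is thus

$$
\frac2S\operatorname{tr}(\mathcal WV'\mathcal WV')\ge\frac{2(1+e^{-2r})^2}{S}\|\mathcal W\|_F^2 .
$$

For homodyne detection, $\mathcal W=\sum_j\mathcal W_j$, where setting $j$ uses a fraction $f_j$ of the shots. The noise is at least

$$
\frac{2e^{-4r}}S\sum_j\frac{\|\mathcal W_j\|_F^2}{f_j}\ge\frac{2e^{-4r}}S\|\mathcal W\|_F^2 ,
$$

by Cauchy–Schwarz. For the stated values of $E$, the two right-hand sides equal the noise cost of the laser chip. The laser chip thus has the same mean prediction and no more noise. ∎

### A.5 Fixed width

Take a graph with $n$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$. The Motzkin–Straus theorem [19] states that $\sum_{\{i,j\}\in\mathcal E}x_ix_j$ has maximum $(1-1/\omega)/2$ over probability vectors $x$.

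Let $\mathbb C^p$ have a basis consisting of $e_0$, the vertices $e_i$ and the edges $e_{ij}$. A window is a uniformly random edge $\{i,j\}$, $i<j$, together with a uniform sign $y$, which is the target. Put $L=3$, $B=1$, $\sigma=(1,0,0,0)$, $\mathcal A=\{3\}$ and

$$
m_1=y\,e_ie_0^\dagger,\qquad m_2=e_je_0^\dagger,\qquad m_3=e_{ij}e_0^\dagger .
$$

For a chip of width one, let $(\alpha,b)$ be the row of $U$ with index $e_0$, so that $\|\alpha\|^2+|b|^2\le1$. Let $M$ be the block of $U$ that maps $x_t$ to $o_t$. Then (3) gives $z=y\,b\,\alpha_i\alpha_jMe_{ij}$, and hence

$$
J_{\mathcal C}(y)\le\frac{|b|^2}{|\mathcal E|^2}\sum_{\{i,j\}\in\mathcal E}|\alpha_i|^2|\alpha_j|^2 .
$$

Equality holds when $\alpha$ is supported on the vertices, $M$ projects onto the edges, and the rest of $U$ vanishes. This $U$ is a contraction because its rows are orthogonal and have norm at most one. The maximum of $(1-u)u^2$ on $[0,1]$ is $4/27$, so the best response at width one is

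$$
J_1=\frac{2(1-1/\omega)}{27|\mathcal E|^2}.
$$

Here $\|z\|\le1$, so $\|K\|\le\nu$. Since $I-K\preceq(I+K)^{-1}\preceq I-K+K^2$, the least risk at width one lies in $[1-\nu J_1,\ 1-\nu J_1+\nu^2]$. Different clique numbers give values of $J_1$ at least $\gamma_0=2/(27n^2|\mathcal E|^2)$ apart. With $\nu=\gamma_0/4$, knowing the least risk to within $\nu\gamma_0/8$ determines $\omega$. ∎
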